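# A sharp bound on the order gained per inversion in adjoint-free methods for the stable subspace, and its application

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AB-algorithm of Lin and Chiang can be accelerated to any order $r$, and each accelerated step needs only one inversion. For a normal matrix with current spectral gap $d$, such a step widens the gap about $r$ times and inverts a matrix of condition number $O(d^{-r})$. We prove that this exchange of conditioning for order is asymptotically optimal for every fixed integer $r\ge2$. The competitors are all exact-arithmetic programs that use linear combinations and $\delta^{-o(1)}$ products and inversions, but no adjoints, where $\delta$ is the initial gap. If their inversions obey the same bounds, they need $(1-o(1))\log_r(1/\delta)$ inversions on one fixed normal matrix of polynomial size. For a uniform bound $\delta^{-b}$ on the condition numbers, with $b\ge2$, we give upper and lower constants whose ratio tends to $1$ as $b\to\infty$. The results extend to the matrix square root.

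## 1. Introduction

In this paper $\|\cdot\|$ is the spectral norm, $\operatorname{cond}(W)=\|W\|\|W^{-1}\|$, and $D(w,\rho)$ is the open disc with center $w$ and radius $\rho$. The letter $C$ denotes absolute constants, which may change from line to line.

Consider a regular pencil $A-\lambda B$ with no eigenvalue on the unit circle. Left multiplication by $2(B-A)^{-1}$ brings it to the form
$$A=Z-I,\qquad B=Z+I.$$
Its stable deflating subspace is the range of the projector $\Pi=\frac12(I+\operatorname{sign}Z)$. Let $\mathcal N_\delta$ be the class of normal matrices $Z$ with $\|Z\|\le1$ whose eigenvalues satisfy $|\operatorname{Re}z|\ge\delta$. We write $L=\log(1/\delta)$.

Lin and Chiang [1] compute the stable subspace from a sequence of pencils with the flow property $A_{i+j}=A_i(A_i+B_j)^{-1}A_j$. The flow gives iterations of any order $r$; see also [2]. Their Algorithm 3.1 spends $r-1$ inversions per step, while their closed formula for the square root [1, Theorem 4.1] spends one. Thus the order per inversion can be made arbitrarily large, and the price is a badly conditioned matrix. We ask whether another method, perhaps using many more multiplications, could pay less.

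The known optimality results concern degrees. The Padé iterations [3] and their reciprocals have the least degrees for their order [4]. Zolotarev iterations [5, 6] give best rational approximations on real intervals, and multiplication counts for real spectra are discussed in [7, Section 6.3]. A product and an inversion can each double the degree, so degree bounds cannot tell them apart. The conditioning and precision of Newton's iteration are studied in [8, 9, 10]. We know of no published lower bound that counts inversions separately or relates their number to their conditioning.

Our main result is such a bound, with the exact leading constant. Steps of orders $r_1,r_2,\dots$ invert matrices with condition numbers at most about
$$(r_1\cdots r_{i-1}\,\delta)^{-r_i},\qquad i=1,2,\dots,$$
and finish when $r_1\cdots r_J\approx1/\delta$. Theorem 3.1 shows that, for bounded $r_i\ge2$, every adjoint-free program with $\delta^{-o(1)}$ operations that obeys these bounds needs $r_1\cdots r_J\ge\delta^{-1+o(1)}$. The cases $r_i=2$ and $r_i=3$ are the iterations of Newton and Halley.

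The proof measures the poles that a program has created by a capacity, and shows that one inversion multiplies this capacity by at most $r_i+o(1)$. The use of capacities in lower bounds for rational approximation goes back to Gončar [11]. Lemma 3.2 below is a growth estimate of the classical Carleman–Domar type [12]. The new ingredient is the sharp inequality in Lemmas 3.5 and 3.6.

Section 2 defines the model and analyzes the one-inversion step. Section 3 proves the lower bound, Section 4 treats the square root, and Section 5 lists what remains open.

## 2. The One-Inversion AB-Algorithm and Its Properties

A *program* starts from $I$ and $Z$ and works in exact arithmetic. Each *step* forms $XY$ or $X^{-1}$, where $X$ and $Y$ are linear combinations of the matrices already available. The output is one more linear combination. A linear solve counts as an inversion and a product.

The coefficients are arbitrary complex numbers and may depend on $Z$ in any way. Hence norm scaling, determinantal scaling, random shifts and stopping tests are all allowed. Adjoints and QR factorizations are not available as steps.

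We denote the inverted matrices, in order, by $W_1,\dots,W_J$.

**Lemma 2.1.** *In a program with at most $N$ steps, every matrix has the form $f(Z)$ with $f$ rational of degree at most $2^N$. Write $W_i=p_i(Z)$. If $f(Z)$ is formed after only $i$ inversions, then every finite pole of $f$ is a zero of one of $p_1,\dots,p_i$.*

*Proof.* Suppose all available functions have a common denominator $Q$, and that $Q$ and the numerators have degree at most $d$. After a product we may use the denominator $Q^2$. After inverting $P/Q$ we may use $PQ$. In both cases $d$ at most doubles. Sums and products create no new finite poles. ∎

In our normalization, the AB-sequence is
$$A_k=2A^k(B^k-A^k)^{-1},\qquad B_k=A_k+2I;$$
compare [1, Corollary 2.1 and Theorem 2.4]. It follows that $A_{rk}=2A_k^r(B_k^r-A_k^r)^{-1}$. This is the pencil form of the formula in [1, Theorem 4.1], and it belongs to the Padé family [3].

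**Algorithm 2.1** (One-inversion AB-algorithm).

1. Given integers $r_1,r_2,\ldots\ge2$, set $k_0=1$, $A_1=Z-I$ and $B_1=Z+I$.
2. For $i=1,\dots,J$, put $k=k_{i-1}$ and $k_i=r_ik$, and compute
$$W_i=B_k^{r_i}-A_k^{r_i},\qquad A_{k_i}=2A_k^{r_i}W_i^{-1},\qquad B_{k_i}=A_{k_i}+2I.$$
3. Return $B_{k_J}/2$.

By binary powering, stage $i$ takes one inversion and $O(\log r_i)$ products.

**Theorem 2.1.** *Let $Z\in\mathcal N_\delta$ and $0<\omega\le1$. Algorithm 2.1 does not break down, and*
$$\operatorname{cond}(W_i)\le\Big(\frac{12}{\min\{1,k_{i-1}\delta\}}\Big)^{r_i}.\tag{2.1}$$
*Its output is within $\omega$ of $\Pi$ as soon as $k_J\delta\ge2\log(2/\omega)$.*

*Proof.* Replacing $z$ by $-z$ exchanges $A_k$ and $-B_k$, so it suffices to consider an eigenvalue with $\operatorname{Re}z\ge\delta$. Then $\lambda=(z-1)/(z+1)$ satisfies
$$|\lambda|^2=1-\frac{4\operatorname{Re}z}{|z+1|^2}\le1-\delta.$$
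Put $k=k_{i-1}$, $r=r_i$, $\mu=\lambda^k$ and $d=\frac13\min\{1,k\delta\}$. Then $|\mu|\le e^{-k\delta/2}\le1-d$. The eigenvalue of $W_i$ is $2^r(1-\mu^r)/(1-\mu)^r$, and
$$\frac d{2^r}\le\frac{|1-\mu^r|}{|1-\mu|^r}\le\frac r{d^{\,r-1}}.$$
Since $r\le2^r$, this gives (2.1). The eigenvalue of $B_k/2-\Pi$ is $\mu/(1-\mu)$, which gives the last claim. ∎

**Remark 2.1.** The choice $r_1\approx1/\delta$ uses a single inversion and $O(L)$ products, so a lower bound must restrict the condition numbers. It must also restrict the number of products, since $\Pi$ is a polynomial in $Z$.

## 3. A Lower Bound for All Modifications

**Theorem 3.1.** *For every small $\delta>0$ there is a diagonal matrix $Z_\delta\in\mathcal N_\delta$ of order at most $\delta^{-3}$ with the following property.*

*Fix $0<\varepsilon<1$ and $\bar r\ge2$, put $\beta=\frac\varepsilon4e^{-14/\varepsilon}$, and let $\delta\le\delta_0(\varepsilon,\bar r)$. Suppose a program on $Z_\delta$ has at most $\delta^{-\beta}$ steps, $J$ of them inversions, and returns $F$ with $\|F-\Pi\|\le\frac14$. Let $r_1,\dots,r_J\in[2,\bar r]$ be real numbers and put $k_i=r_1\cdots r_i$. If*
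$$\operatorname{cond}(W_i)\le\delta^{-\beta}(k_{i-1}\delta)^{-r_i}\quad\text{whenever }k_{i-1}<\delta^{\varepsilon-1},\tag{3.1}$$
*then $k_J\ge\delta^{\varepsilon-1}$.*

We first reduce the theorem to a statement about zeros of rational functions. Let
$$\Omega_\pm=\{z:|z|<1,\ \pm\operatorname{Re}z\ge\delta\}.$$

**Lemma 3.1.** *For small $\delta$ there are finite sets $\Sigma_\pm\subset\Omega_\pm$, with at most $\delta^{-3}$ points in total, such that the following holds for each sign. Let $f$ be computed by a program with at most $\delta^{-1/5}$ steps that does not break down on $\Sigma_\pm$. If $|f|\le1$ on $\Sigma_\pm$, then $\{z\in\Omega_\pm:|f(z)|>1\}$ has area at most $\delta^2$.*

*Proof.* We use two published results.

- A family of sets with $a$ real parameters, whose membership test takes $T$ arithmetic operations and comparisons, has VC dimension $O(aT)$ [13, Theorem 2.3].
- For a semialgebraic family of VC dimension $v$ and a probability measure, some set of $O(v\alpha^{-1}\log(1/\alpha))$ points meets every member of measure greater than $\alpha$ [14, 15].

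To each program assign the set of $z\in\Omega_\pm$ at which it runs without breakdown and returns $|f(z)|>1$. Here $a,T=O(\delta^{-2/5})$. Normalized area and $\alpha=\delta^2/2$ give nets with $O(\delta^{-14/5}L)$ points. A program that runs on the net breaks down at only finitely many points of the plane, so the claim follows. ∎

We let $Z_\delta$ be the diagonal matrix with spectrum $\Sigma=\Sigma_+\cup\Sigma_-$.

**Lemma 3.2.** *Let $N\ge1$, and let $f$ be rational of degree at most $2^N$ with no pole in $D(w,\eta)$. If the part of this disc where $|f|>1$ has area at most $\eta^2/(250N)$, then $|f(w)|\le2$.*

*Proof.* Take $w=0$, $\eta=1$ and $f\not\equiv0$. The set $Y=\{z'\in D(0,\frac12):|f(z')|\le1\}$ has area at least $\pi/16$.

Let $|z|\le\frac12$ and $z'\in Y$. A zero $\zeta$ contributes at most $1/|z'-\zeta|$ to $\log|f(z)/f(z')|$. The mean of this quantity over $Y$ is at most $2(\pi/\operatorname{area}Y)^{1/2}\le8$. A pole contributes at most $\log3$. Hence the subharmonic function $u=\log^+|f|$ is at most $10\cdot2^N$ for $|z|\le\frac12$.

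Divide $D(0,\frac12)$ into $K=N+4$ concentric annuli of width $1/(2K)$. In at least $K/2$ of them, the set $\{u>0\}$ has area at most $2/(250NK)$. In such an annulus, apply the sub-mean inequality on discs of radius $1/(4K)$ centered on the middle circle. It bounds $u$ on that circle by
$$\frac{32K}{250\pi N}\le\frac14$$
times the maximum of $u$ on the outer circle. The maximum principle now gives $u(0)\le4^{-K/2}\cdot10\cdot2^N<\log2$. ∎

For the program in Theorem 3.1, put
$$N=\lfloor\delta^{-\beta}\rfloor,\qquad\eta=1500N\delta,\qquad G_i=\operatorname{cond}(W_i).$$
Scale $p_i$ so that $1\le|p_i|\le G_i$ on $\Sigma$.

**Lemma 3.3.**

1. *If $D(z,\eta)\subset D(0,1)$ contains no zero of $p_1,\dots,p_{i-1}$, then $|p_i(z)|\le2G_i$.*
2. *Every disc $D(z,\eta)\subset D(0,1)$ contains a point where $|p_i|\ge1$.*
3. *Every disc $D(w,2\eta)\subset D(0,1)$ with $\operatorname{Re}w=0$ contains a zero of some $p_i$.*

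*Proof.* Suppose $f$ is computed by the program and $|f|\le1$ on $\Sigma$. By Lemma 3.1, the set $\{|f|>1\}$ meets each $D(z,\eta)\subset D(0,1)$ in area at most
$$4\delta\eta+2\delta^2\le\frac{\eta^2}{250N}.$$
Taking $f=1/p_i$ proves part 2. Taking $f=p_i/G_i$ and using Lemmas 2.1 and 3.2 proves part 1.

For part 3, write $2F-I=f(Z_\delta)$, so that $|f\mp1|\le\frac12$ on $\Sigma_\pm$. If the disc contained no such zero, the same argument would give $|f|\le3$ on $D(w,\eta)$. Hence $|f'|\le6/\eta$ on $D(w,\eta/2)$.

By Lemma 3.1, the discs $D(w\pm2\delta,\delta)$ contain points $z_\pm$ with $|f(z_\pm)\mp1|\le\frac12$. Therefore
$$1\le|f(z_+)-f(z_-)|\le36\delta/\eta<1,$$
a contradiction. ∎

By part 3, the zeros must become dense along the imaginary axis. They cannot simply be counted, because a well-conditioned function may have many zeros next to its poles. We measure them by a capacity instead.

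In the next three lemmas, $0<\eta<s\le\frac1{10}$ are arbitrary and
$$t=\log(s/\eta),\qquad\kappa=t^{-1/2}.$$
We assume that $t$ exceeds a large absolute constant.

Call $E$ *admissible* if it is the union of $\{|z|\ge1-\eta\}$ and finitely many closed discs of radius $\eta$. Write $\mathcal O=\mathbb C\setminus E$. Let $q=s^{-2}$ on $D(0,\frac12)$ and $q=0$ elsewhere, and define
$$\langle u,v\rangle=\frac1{2\pi}\int\nabla u\cdot\nabla v,\qquad\mathcal E(u)=\langle u,u\rangle+\frac1{2\pi}\int q(1-u)^2,$$
$$\operatorname{cap}(E)=\min_{u\in H_0^1(\mathcal O)}\mathcal E(u).$$
Functions are extended by zero to $E$. We use standard facts on elliptic equations and Green functions [16, 17].

The minimizer $\psi$ satisfies $0\le\psi\le1$ and $-\Delta\psi=q(1-\psi)$ in $\mathcal O$. It is continuous on $\mathbb C$, because $\mathcal O$ has an exterior disc at each boundary point. Let $\nu$ be the measure with density $q(1-\psi)/(2\pi)$. Then
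$$\langle u,\psi\rangle=\int u\,d\nu\quad(u\in H_0^1(\mathcal O)),\qquad\operatorname{cap}(E)=\nu(\mathbb C).\tag{3.2}$$
The second identity follows from the first with $u=\psi$.

**Lemma 3.4.**

1. *If $\overline D(x,\eta)\subset E$ and $|z-x|\ge\eta$, then $t\psi(z)\le\log(|z-x|/\eta)+\frac14$.*
2. *Suppose $\psi(z)\ge\kappa$, and put $R(z)=\frac14\eta e^{t\psi(z)}$. Then $D(z,2R(z))\subset\mathcal O$, and $|\psi(z')-\psi(z)|\le1/t$ whenever $|z'-z|\le R(z)e^{-\sqrt t/2}$.*

*Proof.* Part 1 is trivial for $|z-x|\ge s$. Otherwise put $\xi=|z-x|/s$ and
$$\varphi=\frac1t\Big(\log\frac{|z-x|}\eta+\frac{1-\xi^2+\xi^2\log\xi}4\Big).$$
The second term in the bracket lies in $[0,\frac14]$, and
$$-\Delta\varphi=\frac{\log(1/\xi)}{ts^2}\ge q(1-\varphi).$$
Also $\varphi\ge\psi$ on the boundary of $\mathcal O\cap D(x,s)$. The maximum principle gives $\psi\le\varphi$.

Every point of $E$ lies in a closed disc of radius $\eta$ contained in $E$. So part 1 yields
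$$\operatorname{dist}(z,E)\ge\eta(e^{t\psi(z)-1/4}-1)\ge2R(z).$$
On $D(z,2R(z))$ we have $|\Delta\psi|\le s^{-2}\le R(z)^{-2}$. The interior gradient estimate gives $|\nabla\psi|\le C/R(z)$ on $D(z,R(z))$, and part 2 follows. ∎

When new zeros are added to $E$, we need a new test function. Simply cutting holes in $\psi$ would bound the growth of the capacity by $r+1$. The following deformation of $\psi$ removes the extra $1$.

**Lemma 3.5.** *Let $r\ge2$, and let $V\ge0$ be a continuous function in $H_0^1(\mathcal O)$. Put $y=\psi+V$ and $\Phi=r\psi/y$. Define $\Psi,\theta,\alpha$ to be zero where $\psi=0$, and elsewhere by the table*

| region | $\Psi$ | $\theta$ | $\alpha$ |
|---|---|---|---|
| $y\le r\psi$ | $\psi$ | $\psi$ | $y$ |
| $r\psi\le y\le r$ | $\Phi\psi$ | $\Phi^2\psi$ | $\Phi^2y$ |
| $y\ge r$ | $\psi^2$ | $(r-V)_+^3$ | $r\psi^2$ |

*Then $\Psi$ is the median of $\psi^2$, $r\psi^2/y$ and $\psi$, and $\theta=\Psi^2/\psi$ where $y\le r$. Moreover,*
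$$\mathcal E(\Psi)+\langle\theta,V\rangle\le r\operatorname{cap}(E).$$

*Proof.* The first two claims can be read from the table. The formulas agree on common boundaries. They define Lipschitz functions of $(\psi,V)$ that vanish when $\psi=0$, so $\Psi,\theta,\alpha\in H_0^1(\mathcal O)$.

Consider the expression
$$|\nabla\Psi|^2+\nabla\theta\cdot\nabla V-\nabla\alpha\cdot\nabla\psi.$$
In the first region it is zero. In the second it equals
$$\psi^2|\nabla\Phi|^2+2\Phi\nabla\Phi\cdot(\psi\nabla y-y\nabla\psi)=(\psi^2-2\psi y)|\nabla\Phi|^2\le0,$$
because $\psi\nabla y-y\nabla\psi=-y^2\nabla\Phi/r$ and $y\ge\psi$. In the third it equals
$$(4\psi^2-2r\psi)|\nabla\psi|^2-3(r-V)_+^2|\nabla V|^2\le0,$$
because $r\ge2$.

In all regions $\alpha\le r\Psi$. Integrating and using (3.2), we obtain
$$\langle\Psi,\Psi\rangle+\langle\theta,V\rangle\le r\int\Psi\,d\nu.$$
Since $1-\Psi\le1-\psi^2\le2(1-\psi)$, we also have
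$$\frac1{2\pi}\int q(1-\Psi)^2\le2\int(1-\Psi)\,d\nu\le r\int(1-\Psi)\,d\nu.$$
Adding the two inequalities completes the proof. ∎

**Lemma 3.6.** *Let $E$ be admissible, and let $p\not\equiv0$ be rational with $|p|\le e^\Gamma$ on $\mathcal O$. Suppose every disc $D(z,\eta)$ with $z\in\mathcal O$ contains a point where $|p|\ge1$. Let $E'$ be the union of $E$ and the closed discs of radius $\eta$ about the zeros of $p$. Then*
$$\operatorname{cap}(E')\le(1+C\kappa)\max\{2,\Gamma/t\}\operatorname{cap}(E).$$

*Proof.* **Step 1: spreading the zeros.** Let $\mathcal Z$ be the set of zeros $\zeta$ of $p$ with $\psi(\zeta)\ge2\kappa$. For $\zeta\in\mathcal Z$ put
$$\ell_\zeta=t(\psi(\zeta)-\kappa),\qquad\rho_\zeta=\eta e^{\ell_\zeta}=4R(\zeta)e^{-\sqrt t},\qquad K_\zeta=\overline D(\zeta,\rho_\zeta).$$
Let $g$ be the Green function of $\mathcal O$, and define
$$g_\zeta(z)=g(z,\zeta)-\log^+\frac{\rho_\zeta}{|z-\zeta|},\qquad V=\frac1t\sum_{\zeta\in\mathcal Z}g_\zeta.$$
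The function $g_\zeta$ is the Green potential of the uniform probability measure on $\partial K_\zeta$. Thus $V\ge0$, $V\in H_0^1(\mathcal O)$, and for continuous $u\in H_0^1(\mathcal O)$,
$$\langle u,V\rangle=\frac1t\sum_{\zeta\in\mathcal Z}\operatorname*{mean}_{\partial K_\zeta}u.\tag{3.3}$$

**Step 2: $\psi$ and $V$ vary by a factor at most $1+C\kappa$ on each $K_\zeta$.** For $\psi$ this follows from Lemma 3.4, since $1/t=\kappa^2$. For $V$ we treat each $g_\xi$, $\xi\in\mathcal Z$, separately. Put $\sigma=R(\zeta)e^{-\sqrt t/2}$.

If $K_\xi$ misses $D(\zeta,\sigma)$, then $g_\xi$ is nonnegative and harmonic on that disc. Harnack's inequality applies, with $\rho_\zeta/\sigma=4e^{-\sqrt t/2}$.

Otherwise Lemma 3.4 gives $|\psi(\xi)-\psi(\zeta)|\le2/t$. Hence $\rho_\xi/\rho_\zeta\in[e^{-2},e^2]$ and $K_\zeta\subset D(\xi,CR(\xi)e^{-\sqrt t/2})$. On $D(\xi,R(\xi))$ we can write
$$g_\xi(z)=\log\frac{R(\xi)}{\max\{|z-\xi|,\rho_\xi\}}+H(z),$$
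with $H$ nonnegative and harmonic. On $K_\zeta$, the first term is at least $\frac12\sqrt t-C$ and varies by at most $2e^2$. Harnack's inequality again handles $H$.

**Step 3: using the bounds on $p$.** The function $\Gamma-\log|p|$ is nonnegative and superharmonic on $\mathcal O$. It therefore dominates $\sum_{\xi\in\mathcal Z}g(\cdot,\xi)$. At a point $z'\in D(\zeta,\eta)$ with $|p(z')|\ge1$, this gives
$$\Gamma\ge tV(z')+\ell_\zeta=t\big(V(z')+\psi(\zeta)-\kappa\big).$$
By Step 2, on every $K_\zeta$ we have
$$\psi+V\le r:=(1+C\kappa)\max\{2,\Gamma/t\}.$$
Apply Lemma 3.5 with this $r$. With (3.3), it yields
$$\mathcal E(\Psi)+\sum_{\zeta\in\mathcal Z}\operatorname*{mean}_{\partial K_\zeta}\frac{\Psi^2}{t\psi}\le r\operatorname{cap}(E).\tag{3.4}$$
By Step 2 and the median formula, $\Psi$ varies by at most $C_1\kappa$ on each $K_\zeta$, with $C_1$ absolute.

**Step 4: a test function for $E'$.** Put $c=C_1+3$, $\Psi_1=(\Psi-c\kappa)_+$ and $h_\zeta=\max_{K_\zeta}\Psi_1$. Define $\Psi_2(z)$ as the minimum of $\Psi_1(z)$ and the numbers
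$$\frac{h_\zeta}{\ell_\zeta}\log^+\frac{|z-\zeta|}\eta\qquad(\zeta\in\mathcal Z,\ z\in K_\zeta).$$
On $\partial K_\zeta$ the last expression equals $h_\zeta\ge\Psi_1$. So $\Psi_2$ is continuous and belongs to $H^1$.

The function $\Psi_2$ vanishes on $E$ and on $\overline D(\zeta,\eta)$ for $\zeta\in\mathcal Z$. For any other zero $\zeta$, we have $\psi\le3\kappa$ on $\overline D(\zeta,\eta)$. Indeed, a point with a larger value would force $\psi(\zeta)>2\kappa$ by Lemma 3.4. Thus $\Psi_2$ vanishes on all of $E'$.

Set $u=\Psi_2/(1-c\kappa)$, so that $0\le u\le1$. Outside the discs with $h_\zeta>0$ we have $1-u\le(1-\Psi)/(1-c\kappa)$. Each such disc adds at most $h_\zeta^2/\ell_\zeta$ to $\langle\Psi_2,\Psi_2\rangle$, and at most $\rho_\zeta^2/s^2\le e^{-2\sqrt t}$ to the second term of $\mathcal E$. Hence
$$(1-c\kappa)^2\mathcal E(u)\le\mathcal E(\Psi)+\sum_{h_\zeta>0}\Big(\frac{h_\zeta^2}{\ell_\zeta}+e^{-2\sqrt t}\Big).\tag{3.5}$$

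If $h_\zeta>0$, then throughout $K_\zeta$ we have $h_\zeta\le\Psi-3\kappa$ and $\ell_\zeta\ge t(\psi-3\kappa)$. Since $3\kappa<\Psi\le\psi\le1$,
$$\frac{h_\zeta^2}{\ell_\zeta}\le\frac{\Psi(\Psi-3\kappa)}{t\psi}\le\frac{\Psi^2}{t\psi}-\frac9{t^2}.$$
For large $t$, the right side of (3.5) is therefore at most the left side of (3.4). ∎

*Proof of Theorem 3.1.* Put $\tau_i=L-\log k_i$, and suppose that $\tau_J>\varepsilon L$. Then $J\le L/\log2$, and (3.1) holds for every $i$.

Group the inversions into blocks of length $m=\lceil\sqrt L\rceil$. Block $j$ ends at $i_j=\min\{jm,J\}$. For $0\le j\le\lceil J/m\rceil$ define
$$e_j=2\beta L\exp\frac{7mj}{\varepsilon L},\qquad t_j=\tau_{i_j}-e_j,\qquad\varrho_j=\eta e^{t_j}.$$
Since $mj\le2L$, the choice of $\beta$ gives $e_j\le\varepsilon L/2$. So $\varepsilon L/2\le t_j\le L$.

We claim that for each $j$ there is a disc $D(w_j,\varrho_j)\subset D(0,1)$, with $\operatorname{Re}w_j=0$, that contains no zero of $p_1,\dots,p_{i_j}$. For the last block this contradicts Lemma 3.3(3). For $j=0$ take $w_0=0$, noting that $\varrho_0=1500N\delta^{2\beta}\le1$.

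Given the disc for $j-1$, translate and rescale it to $D(0,1)$, rescaling $\eta$ with it. Take $s=\varrho_j/\varrho_{j-1}$, so that $t=t_j$. Put $x_j=e_j/(\varepsilon L)$, which is at least $2\beta/\varepsilon$. Let $P$ be the product of the $r_i$ in block $j$. For large $L$ we have $e_j-e_{j-1}\ge6mx_j$, and hence
$$s\le e^{-6mx_j}/P.\tag{3.6}$$

Start from $E=\{|z|\ge1-\eta\}$. A radial logarithmic cutoff between the radii $\frac12$ and $\frac34$ shows that $\operatorname{cap}(E)\le3$. Now add the discs about the zeros of the $p_i$ in block $j$, one function at a time.

By Lemma 3.3, each addition satisfies the hypotheses of Lemma 3.6 with $\Gamma=\log(2G_i)$. By (3.1), for large $L$,
$$\Gamma\le1+\beta L+r_i(t+e_j+m\log\bar r)\le r_i(t+2e_j).$$
The capacity therefore grows by a factor at most $(1+C\kappa)(1+4x_j)r_i\le e^{5x_j}r_i$. Using (3.6), the final set $E$ satisfies
$$s\,t\operatorname{cap}(E)\le3Le^{-mx_j}<\tfrac1{160}.\tag{3.7}$$

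Choose at least $1/(8s)$ points $w$, spaced $4s$ apart, on the segment from $-\mathrm i/4$ to $\mathrm i/4$. Suppose $D(w,s)$ contains a zero $x$ from this block. By Lemma 3.4(1), $1-\psi\ge3/(4t)$ on $D(x,s/e)$. Thus
$$\nu(D(w,2s))\ge\frac3{8e^2t}>\frac1{20t}.$$
If this happened for every $w$, then (3.2) would contradict (3.7). So one of the discs $D(w,s)$ contains no such zero, which completes the induction. ∎

In the corollaries we consider families of programs as $\delta\to0$. Each has $\delta^{-o(1)}$ steps and must approximate $\Pi$ within $\frac14$ on $\mathcal N_\delta$. We count inversions in the worst case.

**Corollary 3.1.** *Fix an integer $r\ge2$, and require*
$$\operatorname{cond}(W_i)\le\delta^{-o(1)}\max\{1,(r^{i-1}\delta)^{-r}\}\quad\text{for all }i.$$
*Then at least $(1-o(1))\log_r(1/\delta)$ inversions are needed. Algorithm 2.1 with $r_i=r$ meets the requirement and uses $\log_r(1/\delta)+O(1)$ inversions.*

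*Proof.* Combine Theorems 2.1 and 3.1, and let $\varepsilon\to0$. ∎

A bound that is the same for all inversions corresponds more closely to a fixed working precision. In that case it pays to raise the order as the gap widens.

**Corollary 3.2.** *Fix a real $b\ge2$, and require $\operatorname{cond}(W_i)\le\delta^{-b-o(1)}$ for all $i$. Put*
$$c_-(b)=\int_0^1\frac{dx}{\log(b/x)},\qquad c_+(b)=\int_0^1\frac{dx}{\log\lfloor b/x\rfloor}.$$
*Then at least $(c_-(b)-o(1))L$ inversions are needed, and Algorithm 2.1 with suitable orders uses at most $(c_+(b)+o(1))L$. As $b\to\infty$,*
$$c_+(b)/c_-(b)=1+O\big(1/(b\log b)\big).$$

*Proof.* Keep the notation $\tau_i=L-\log k_i$. For the lower bound, take $r_i=bL/\tau_{i-1}$ while $\tau_{i-1}>\varepsilon L$, and $r_i=2$ afterwards. These orders lie in $[2,b/\varepsilon]$ and satisfy (3.1). Hence $\tau_J\le\varepsilon L$.

While $\tau_{i-1}>\varepsilon L$, monotonicity of the integrand gives
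$$\int_{\tau_i}^{\tau_{i-1}}\frac{du}{\log(bL/u)}\le1.$$
Thus $J\ge L\int_\varepsilon^1dx/\log(b/x)$, and we let $\varepsilon\to0$.

For the upper bound, put $M=\lfloor\sqrt L\rfloor$. Use $r_i=\lfloor bL/\tau_{i-1}\rfloor$ while $\tau_{i-1}>bL/M$, and $r_i=M$ afterwards. By (2.1), all condition numbers are at most $12^M\delta^{-b}$.

An order $r<M$ is used while $\tau_{i-1}$ lies in $(bL/(r+1),bL/r]\cap(0,L]$. The number of such stages is at most $1$ plus the length of this interval divided by $\log r$. Order $M$ is used $O(\sqrt L)$ times. The total is at most $c_+(b)L+O(\sqrt L)$.

The estimate for the ratio follows from $\log\lfloor u\rfloor\ge\log u-2/u$ for $u\ge2$. ∎

**Remark 3.1.** The value $b=2$ is the bound that (2.1) gives for Newton's iteration, which takes about $1.44L$ inversions. Under the same bound, variable orders take about $0.88L$. No program in the model can go below about $0.76L$.

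## 4. Application to the Matrix Square Root

Let $\mathcal S_\delta$ be the class of normal matrices whose eigenvalues have moduli in $[1,3]$ and distance at least $\delta$ from $(-\infty,0]$. The accelerated step of [1, Theorem 4.1] is
$$Q_{rk}=V_rU_r^{-1},\qquad V_r\pm\sqrt S\,U_r=(Q_k\pm\sqrt S)^r.\tag{4.1}$$
We start from $Q_1=I$. The matrices $U_r$ and $V_r$ are polynomials in $Q_k$ and $S$. They cost $O(\log r)$ products, being the upper blocks of $\begin{bmatrix}Q_k&I\\S&Q_k\end{bmatrix}^r$.

**Theorem 4.1.**

1. *Let $S\in\mathcal S_\delta$ and $0<\omega\le1$. In (4.1), $\operatorname{cond}(U_r)\le(150/\min\{1,k\delta\})^r$. Moreover, $\|Q_k-\sqrt S\|\le2\omega\|\sqrt S\|$ once $k\delta\ge14\log(2/\omega)$.*
2. *Theorem 3.1 holds, with the same hypotheses on the steps and condition numbers, for programs that start from $S_\delta=\mathrm iZ_\delta-2I\in\mathcal S_\delta$ and return $F$ with $\|F-\sqrt{S_\delta}\|\le\frac14$.*

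*Consequently, Corollaries 3.1 and 3.2 hold for the square root on $\mathcal S_\delta$, with (4.1) in place of Algorithm 2.1.*

*Proof.* Let $x$ be an eigenvalue of $\sqrt S$. Then
$$\delta\le|x^2+(\operatorname{Im}x)^2|\le2|x|\operatorname{Re}x,\qquad1\le|x|\le\sqrt3.$$
Hence $\lambda=(1-x)/(1+x)$ satisfies
$$1-|\lambda|^2=\frac{4\operatorname{Re}x}{|1+x|^2}\ge\frac\delta7.$$
Put $\mu=\lambda^k$. By induction from (4.1), the corresponding eigenvalues of $Q_k$ and $U_r$ are
$$x\,\frac{1+\mu}{1-\mu}\qquad\text{and}\qquad(2x)^{r-1}\frac{1-\mu^r}{(1-\mu)^r}.$$
The proof of Theorem 2.1, with $\delta/7$ in place of $\delta$, now gives part 1, since $12\cdot7\sqrt3<150$.

For part 2, a program on $S_\delta$ is also a program on $Z_\delta$. For $z\in\Sigma_\pm$,
$$\sqrt{\mathrm iz-2}=\pm\mathrm i\sqrt2\,\sqrt{1-\mathrm iz/2},\qquad\big|\sqrt{1-\mathrm iz/2}-1\big|\le1-2^{-1/2}.$$
Therefore
$$\Big\|\frac F{\mathrm i\sqrt2}-\operatorname{sign}Z_\delta\Big\|\le1-\frac1{\sqrt2}+\frac1{4\sqrt2}<\frac12.$$
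So $\frac12\big(I+F/(\mathrm i\sqrt2)\big)$ is within $\frac14$ of $\Pi$, and Theorem 3.1 applies. ∎

## 5. Concluding remarks

In the model of Section 2, with $\delta^{-o(1)}$ operations, an inversion of condition number $d^{-r}$ at gap $d$ is worth order $r$ and asymptotically no more, for each fixed $r\ge2$. The accelerated AB-iteration attains this limit at every integer order. Extra multiplications and adaptive coefficients cannot improve its leading constant.

Three questions remain open.

1. For a uniform bound $\delta^{-b}$, we have not determined the exact constant between $c_-(b)$ and $c_+(b)$. The gap comes from noninteger orders, which the lower bound allows and Algorithm 2.1 does not supply.
2. The theorem does not cover methods with adjoints, including the QR-based inverse-free iteration [18]. Some such restriction is necessary. For normal $Z$, the Newton–Schulz iteration applied to $(Z+Z^*)/2$ finds $\Pi$ with $O(L)$ products and no inversion.
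3. Our results concern condition numbers in exact arithmetic. We have not proved a lower bound on floating-point precision.
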